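# An Unknown Number of Experts Costs Asymptotically Nothing in Every Convex Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the $\epsilon$-quantile regret treats $1/\epsilon$ as the effective number of experts. We show that this interpretation is asymptotically exact for every convex game, bounded or not. For each $\alpha>0$ there is a strategy whose $\epsilon$-quantile regret after $T$ steps is at most $1+\alpha$ times the minimax regret of the same game with $\lceil1/\epsilon\rceil$ experts and known horizon $T$. This holds simultaneously for all $T$ and $1/\epsilon$ above a threshold that depends only on $\alpha$. The proof also determines the minimax regret, with its leading constant, uniformly over all convex games. For bounded games we obtain small-loss quantile bounds that contain neither the horizon nor the nominal number of experts.

## 1 Introduction

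In prediction with expert advice, Learner repeatedly receives decisions from a pool of Experts, makes a decision of his own, and suffers a loss determined by the outcome. The difficulty of a game is measured by its minimax regret $V(T,N)$. This is the smallest regret to the best of $N$ Experts that can be guaranteed at a step $T$ announced in advance.

The nominal number of Experts can be misleading, since many of them may be equally good. Chaudhuri, Freund and Hsu [4] proposed to compare Learner's loss $L_T$ with $L_T^\epsilon$, the loss achieved by the best $\epsilon$-fraction of the pool. For convex games with losses in $[0,1]$, Chernov and Vovk [5] removed the nominal number from the bound altogether:
$$L_T\le L_T^\epsilon+2\sqrt{T\ln\tfrac1\epsilon}+7\sqrt T\qquad\text{for all }T,\epsilon. \tag{1}$$
They read such a bound as a bound for an imaginary game with $1/\epsilon$ Experts.

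The value of that imaginary game is $V(T,\lceil1/\epsilon\rceil)$, and (1) can be far from it. For the absolute loss the leading constant is too large by a factor of $2\sqrt2$. For other bounded losses the minimax regret can have any exponent of $T$ between $0$ and $1/2$ (Subsection 4.5). For unbounded losses (1) does not apply. We ask whether Learner can do as well as in the imaginary game, whatever the loss function.

Our main result (Theorem 9) says that he can. For every $\alpha>0$ and every convex game, there is a strategy with
$$L_T\le L_T^\epsilon+(1+\alpha)\,V\bigl(T,\lceil1/\epsilon\rceil\bigr) \tag{2}$$
for all sufficiently large $T$ and $1/\epsilon$. The threshold depends on neither the game nor the pool. No boundedness, smoothness or curvature is assumed, and the outcome space is arbitrary. In a bounded game, one strategy achieves (2) with $o(1)$ in place of $\alpha$ (Theorem 10).

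The proof has two halves. The first merges copies of the Aggregating Algorithm so that Learner nearly matches the copy tuned in hindsight. In a general game, competing with just two Experts can cost nearly as much as competing with all of them, so the usual way of merging is too expensive. Lemma 2 provides a cheaper one. The second half shows that the tuned Aggregating Algorithm is asymptotically minimax, uniformly over games.

Section 2 gives the definitions, and Section 3 the technical tools. Subsections 4.1 and 4.2 prove the two halves. Subsection 4.3 treats bounded games and the small-loss question left open in [5]. Subsection 4.4 compares the bounds with earlier work. The last subsection computes an example and shows that two natural strengthenings of (2) are false.

## 2 Notation and Setup

A game consists of non-empty sets $\Omega$ of outcomes and $\Gamma$ of decisions, and a loss function $\lambda:\Gamma\times\Omega\to[0,\infty)$. Its superprediction set is
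$$\Sigma=\{g\in\mathbb R^\Omega\mid \exists\gamma\in\Gamma\ \forall\omega\in\Omega\ \ \lambda(\gamma,\omega)\le g(\omega)\}.$$
We call the game *convex* if $\Sigma$ is convex and closed in the product topology. All games below are convex unless stated otherwise. This class contains all bounded convex compact games of [5]. In particular, it contains decision-theoretic online learning (DTOL), where $\Gamma$ is a simplex, $\Omega$ is a unit cube and $\lambda$ is the scalar product.

**Protocol 1** Prediction with expert advice

> **for** $t=1,2,\dots$ **do**
> 1. Each Expert $i$ chooses $\gamma_t^i\in\Gamma$.
> 2. Learner sees these decisions and chooses $\gamma_t\in\Gamma$.
> 3. Reality chooses $\omega_t\in\Omega$.

The cumulative losses are $L_T=\sum_{t\le T}\lambda(\gamma_t,\omega_t)$ and $L_T^i=\sum_{t\le T}\lambda(\gamma^i_t,\omega_t)$. We put $R_T^i=L_T-L_T^i$.

The *minimax regret* $V(T,N)$ is the infimum of all $r$ such that some strategy guarantees $\max_iR_T^i\le r$ against $N$ Experts; we set $V(0,N)=0$. It is non-decreasing in $N$. It is non-negative, because Reality may repeat one outcome while the Experts make almost optimal decisions for it.

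A *pool* is a finite or countable set of Experts with known weights $p_i>0$, where $\sum_ip_i\le1$. For $0<\epsilon<1$, let $L_T^\epsilon$ be the least $x$ such that the Experts with $L_T^i\le x$ have total weight at least $\epsilon$ (and $\infty$ if there is no such $x$). The *$\epsilon$-quantile regret* is $R_T^\epsilon=L_T-L_T^\epsilon$.

For a probability distribution $u$ on the pool, write
$$L_T^u=\sum_iu_iL_T^i,\qquad R_T(u)=L_T-L_T^u,\qquad \mathrm{KL}(u\|p)=\sum_iu_i\ln\frac{u_i}{p_i}.$$
Only $u$ with finite divergence are considered. If $u$ is $p$ conditioned on $\{i\mid L_T^i\le L_T^\epsilon\}$, then
$$L_T^u\le L_T^\epsilon,\qquad R_T^\epsilon\le R_T(u),\qquad \mathrm{KL}(u\|p)\le\ln(1/\epsilon). \tag{3}$$
So it suffices to bound $R_T(u)$.

## 3 Aggregating, Merging and Splitting

### 3.1 The Aggregating Algorithm

For a probability vector $w$ and a non-negative vector $x$, let
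$$\operatorname{mix}_s(w,x)=-s\ln\sum_iw_ie^{-x_i/s}\quad(s>0),\qquad \operatorname{mix}_0(w,x)=\inf_{i:w_i>0}x_i .$$
This is continuous and non-decreasing in $s$. The Gibbs variational formula states that
$$\operatorname{mix}_s(w,x)=\inf_u\{u\cdot x+s\,\mathrm{KL}(u\|w)\}. \tag{4}$$

Call a pair $(s,d)\in[0,\infty)^2$ *admissible* if the function $\omega\mapsto\operatorname{mix}_s(w,\lambda(\cdot,\omega))+d$ belongs to $\Sigma$ for every finitely supported distribution $w$ on $\Gamma$. Since $\Sigma$ is closed, this property extends to countably supported $w$, and the set $\mathcal A$ of admissible pairs is closed. Increasing a coordinate preserves admissibility. Let $\delta(s)$ be the least $d$ with $(s,d)\in\mathcal A$. It is the worst-case mixability gap at learning rate $1/s$ (cf. [6]).

For an admissible pair, Vovk's Aggregating Algorithm [17], denoted $\mathrm{AA}(s,d)$, works as follows. It keeps normalized weights $w_{t,i}\propto p_ie^{-L_{t-1}^i/s}$, or $w_{t,i}\propto p_i$ if $s=0$. It chooses a decision whose loss, whatever the outcome, is at most its *charge*
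$$\operatorname{mix}_s\bigl(w_t,(\lambda(\gamma_t^i,\omega_t))_i\bigr)+d .$$
For $s>0$ the charges telescope. By (4), the total charge $X_T$ satisfies
$$L_T\le X_T\le L_T^u+s\,\mathrm{KL}(u\|p)+dT. \tag{5}$$
For $s=0$ this is immediate. A copy started at a later step satisfies (5) with all quantities counted from that step.

The best bound of this form is
$$F(T,K)=\min_{(s,d)\in\mathcal A}(sK+dT),\qquad T,K>0,$$
and (5) gives $V(T,N)\le F(T,\ln N)$. The function $F$ is non-decreasing in both arguments, and $F(aT,aK)=aF(T,K)$. Hence $F(T,K)/T$ is non-increasing in $T$, and $F(T,K)/K$ is non-increasing in $K$.

If $\mathcal A$ is empty, we set $F=\infty$ and the upper bounds are vacuous. If $F(1,1)=0$, then $\mathrm{AA}(0,0)$ has no regret. In upper bounds we therefore assume $0<F(1,1)<\infty$.

We need a sparse family of pairs that approximates $F$. The construction resembles the discretization of concave functions by Oskolkov sequences in approximation theory. For an integer $k\ge1$, let $Q_k=\{0\}\cup\{(1+2^{-k})^j\mid j\in\mathbb Z\}$. Let $\mathcal G_k$ be the set of coordinatewise minimal elements of $\mathcal A\cap Q_k^2$. Two distinct elements of $\mathcal G_k$ differ in both coordinates, and the one with larger $s$ has smaller $d$.

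**Lemma 1.** *Let $T,K>0$ and $b\ge1$.*

*(a) Some $(s,d)\in\mathcal G_k$ satisfies $sK+dT\le(1+2^{-k})F(T,K)$.*

*(b) At most $2+2^{k+1}\log_2(2b)$ pairs in $\mathcal G_k$ satisfy $\max\{sK,dT\}\le bF(T,K)$.*

*Proof.* (a) Round both coordinates of an optimal pair up to $Q_k$. The elements of $\mathcal A\cap Q_k^2$ below the rounded pair form a non-empty compact set. Take one that minimizes $s+d$.

(b) Write $F=F(T,K)$. For each such pair, $sK$ or $dT$ lies in $[F/2,bF]$. Each alternative allows at most $1+\ln(2b)/\ln(1+2^{-k})\le1+2^k\log_2(2b)$ values of the coordinate concerned, and one coordinate determines the pair. □

### 3.2 Merging Copies of the Aggregating Algorithm

Merging several copies by one more Aggregating Algorithm pays the term $dT$ a second time. The following lemma avoids this by competing with the charges of the copies. For a set $P$ of steps, $L(P)$ denotes Learner's loss on $P$, and $X_a(P)$ denotes the total charge of copy $A_a$ on $P$.

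**Lemma 2.** *Let $A_a=\mathrm{AA}(s_a,d_a)$, $a=1,\dots,J$, be running on the same pool throughout an interval $I$; they may have been started at different steps. Suppose $I$ is divided in advance into at most $h$ consecutive blocks. Suppose also that $s_a\le\sigma$ and $d_a|P|\le\Delta$ for every $a$ and every block $P$, where $0\cdot\infty=0$. Then Learner can guarantee*
$$L(I')\le X_a(I')+h\sigma\ln(2J)+\Delta\sqrt{h\ln J}$$
*for every $a$ and every finite initial segment $I'$ of $I$.*

*Proof.* At the beginning of each block, start for every $a$ a new copy $B_a$ of $\mathrm{AA}(s_a,d_a)$. Its pool consists of the original Experts, with half of their current normalized weights in $A_a$, and of $A_1,\dots,A_J$, each with weight $1/(2J)$.

Let $P$ be a finite initial segment of the block. The loss of each $A_b$ is at most its charge. So, for $s_a>0$, telescoping bounds the loss of $B_a$ on $P$ by
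$$d_a|P|-s_a\ln\Bigl(\tfrac12e^{-(X_a(P)-d_a|P|)/s_a}+\tfrac1{2J}\sum_be^{-X_b(P)/s_a}\Bigr).$$
Keeping one term under the logarithm, we see that this loss is at most $Y_a(P)+\sigma\ln(2J)$, where
$$Y_a(P)=\min\bigl\{X_a(P),\ \min_bX_b(P)+\Delta\bigr\}.$$
The same holds for $s_a=0$. In that case the loss of $B_a$ at each step is at most the charge of $A_a$, and also at most $d_a$ plus the loss of any $A_b$.

The numbers $Y_1(P),\dots,Y_J(P)$ lie in an interval of length $\Delta$. Run exponential weights on $\{1,\dots,J\}$, with one round per block and with losses $Y_a$. Tuned for $h$ rounds, it has regret at most $\Delta\sqrt{(h/2)\ln J}$ on every sequence of at most $h$ rounds [3, Theorem 2.2].

Within a block, Learner uses convexity to keep his loss below the corresponding weighted average of the losses of the $B_a$. The weights depend only on earlier blocks, so the regret bound still applies when the last block is cut short. Summing over blocks and using $Y_a\le X_a$ proves the lemma. □

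### 3.3 Bounded Games

In this subsection losses lie in $[0,1]$. For small-loss bounds we use the multiplicative form of the algorithm. Let $\mathcal A^*$ be the set of pairs $(s,d)\in[0,\infty)^2$ such that $\omega\mapsto\operatorname{mix}_s(w,(1+d)\lambda(\cdot,\omega))$ belongs to $\Sigma$ for every finitely supported $w$. With weights proportional to $p_ie^{-(1+d)L^i_{t-1}/s}$, and again fixed weights if $s=0$, the algorithm guarantees
$$R_T(u)\le s\,\mathrm{KL}(u\|p)+dL_T^u. \tag{6}$$

Define $\delta^*$, $F^*$ and $\mathcal G_k^*$ from $\mathcal A^*$ as before. This set is also closed and stable under increasing a coordinate, so Lemma 1 applies to it.

For a random variable $Z\in[0,1]$ we have $\ln\mathrm Ee^{-\eta Z}\le-(1-e^{-\eta})\mathrm EZ$. By convexity, $\mathcal A^*$ therefore contains the pair $s=1/(1-e^{-\eta})$, $d=\eta s-1$. The tuning of Freund and Schapire [8] gives
$$F^*(x,K)\le\sqrt{2xK}+K. \tag{7}$$

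**Lemma 3.** *Let $K\ge1$, $\Phi\ge\max\{1,F(x,K)\}$ and $\mu=\min\{K,\Phi\}$. Then $F(x,1)\le31\Phi/\sqrt\mu$. The same statement holds with $F^*$ in place of $F$, provided that $\Phi\le x$.*

*Proof.* Fix $w$ and $\omega$. Let $Z=\lambda(\gamma,\omega)$ with $\gamma\sim w$, and abbreviate $\operatorname{mix}_\sigma=\operatorname{mix}_\sigma(w,\lambda(\cdot,\omega))$. Taylor's formula gives
$$\mathrm EZ-\operatorname{mix}_{1/\eta}=\frac1\eta\int_0^\eta(\eta-z)\operatorname{Var}_zZ\,dz,$$
where $\operatorname{Var}_z$ refers to the distribution tilted by $e^{-zZ}$. For $z\le1$ the tilted density lies in $[1/e,e]$. So for $\eta\le1$ the right-hand side lies between $\eta\operatorname{Var}Z/(2e)$ and $e\eta\operatorname{Var}Z/2$. It follows that, for $\sigma\ge1$ and $0<\theta\le1$,
$$\theta\operatorname{mix}_\sigma+(1-\theta)\mathrm EZ\le\operatorname{mix}_{\sigma'},\qquad \sigma'=e^2\sigma/\theta .$$

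Let $(s,d)$ be optimal for $(x,K)$, and put $\sigma=1+s$. As a function of $\omega$, $\mathrm EZ$ belongs to $\Sigma$.

In the case of $F$, the function $\operatorname{mix}_\sigma+d$ also belongs to $\Sigma$. Taking the convex combination shows that $(\sigma',\theta d)\in\mathcal A$.

In the case of $F^*$, we have $(1+d)\operatorname{mix}_\sigma\in\Sigma$, and the convex combination is at most $(1+\theta d)\operatorname{mix}_{\sigma'}$. Thus $((1+\theta d)\sigma',\theta d)\in\mathcal A^*$. Here $d\le\Phi/x\le1$.

In both cases the value at $(x,1)$ is at most $15(1+s)/\theta+\theta\Phi$. Now use $1+s\le1+\Phi/K\le2\Phi/\mu$ and take $\theta=\mu^{-1/2}$. □

### 3.4 From Strategies to Admissible Pairs

We return to arbitrary convex games. The lower bound will turn any good strategy into an admissible pair. The first step is a form of the familiar device of splitting Experts into groups.

**Lemma 4.** *Let $1\le n\le t$, let $r>V(t,N)$, and let $N_1,\dots,N_m$ be positive integers with sum at most $N$. Against $m$ Experts, Learner can guarantee $R_n^i\le r-V(t-n,N_i)$ for all $i$.*

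*Proof.* Take a strategy with regret at most $r$ for $t$ steps and $N$ Experts. Divide its Experts into $m$ groups, the $i$-th of size at least $N_i$. For $n$ steps, let group $i$ copy Expert $i$.

Fix any such play and any $i$. From step $n+1$ on, let group $i$ represent $N_i$ new Experts, and let all remaining Experts copy one of them. The continuation is a strategy for $t-n$ steps and $N_i$ Experts with regret at most $r-R_n^i$. Hence $V(t-n,N_i)\le r-R_n^i$. □

The next proof uses the exponential race of Li and El Gamal [13]. The estimate of the rank is a finite case of the Poisson matching lemma [12].

**Lemma 5.** *Let $D\ge0$ and $a>0$. Suppose that, against every finite list of Experts numbered $1,2,\dots$, Learner can guarantee $R_n^i\le D+a\log_2i$ for all $i$. Then the pair $\bigl(a/\ln2,\ (D+a)/n\bigr)$ is admissible.*

*Proof.* Put $s=a/\ln2$. Take a finite pool whose weights $p_i$ sum to one. Let $E_i$ be independent standard exponential variables. Order the Experts by increasing $E_i/p_i$, and let $J_i$ be the position of Expert $i$.

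Learner simulates the assumed strategy for each of the finitely many orderings. By convexity, he can keep his loss at each step below the expectation of their losses. This is a deterministic strategy.

Fix a play, and let $u_i\propto p_ie^{-L_n^i/s}$; this distribution attains the infimum in (4). Let $I$ minimize $E_i/u_i$, and let $\xi$ be the minimum. Then $I$ has distribution $u$, and $\xi$ is standard exponential and independent of $I$. Given $I=i$ and $\xi$, the variables $E_j-u_j\xi$, $j\ne i$, are standard exponential.

Under this conditioning, Expert $j$ precedes $i$ only if $E_j<p_ju_i\xi/p_i$, which has probability at most $p_ju_i\xi/p_i$. Therefore $\mathrm E[J_I\mid I=i]\le1+u_i/p_i$. Two applications of Jensen's inequality give
$$\mathrm E\ln J_I\le\sum_iu_i\ln\Bigl(1+\frac{u_i}{p_i}\Bigr)=\mathrm{KL}(u\|p)+\sum_iu_i\ln\Bigl(1+\frac{p_i}{u_i}\Bigr)\le\mathrm{KL}(u\|p)+\ln2 .$$
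Consequently Learner guarantees
$$L_n\le\mathrm E\bigl[L_n^I+D+s\ln J_I\bigr]\le\operatorname{mix}_s\bigl(p,(L_n^i)_i\bigr)+D+a. \tag{8}$$

Suppose the pair is not admissible. Then there is a finitely supported $w$ such that Reality can answer every $\gamma$ by an $\omega$ with
$$\lambda(\gamma,\omega)>\operatorname{mix}_s(w,\lambda(\cdot,\omega))+(D+a)/n.$$
Take as Experts all sequences of length $n$ in the support of $w$, with product weights, and let Reality always answer in this way. For this pool, $\operatorname{mix}_s(p,(L_n^i)_i)=\sum_t\operatorname{mix}_s(w,\lambda(\cdot,\omega_t))$. This contradicts (8). □

## 4 Loss Bounds

### 4.1 Bounds on $\epsilon$-Quantile Regret

The first bound is close to $F(T,K)$ whenever $F(T,K)$ is much larger than $F(T,1)$.

**Theorem 6.** *For every convex game and every pool, there is a strategy such that, for all $T\ge1$, all $u$ and all $K\ge\max\{1,\mathrm{KL}(u\|p)\}$,*
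$$R_T(u)\le F(T,K)+14\,F(T,1)\log_2\frac{8F(T,K)}{F(T,1)} . \tag{9}$$
*In particular, $R_T(u)\le43F(T,K)$.*

We will use several times that $f\log_2(8\Phi/f)$ increases in both $f$ and $\Phi$ on the region $0<f\le\Phi$. This gives the last claim of the theorem.

*Proof.* For $m\in\mathbb Z$, let *epoch* $m$ consist of the steps $t$ with $2^{m-1}<F(t,1)\le2^m$. It is an interval, possibly empty or infinite. For $t$ in epoch $m$, an optimal pair for $(t,1)$ has $s\le2^m$ and $dt\le2^m$. Hence $t\,\delta(2^m)\le2^m$.

For every $k\ge1$ and every $(s,d)\in\mathcal G_k$, run an *auxiliary* copy of $\mathrm{AA}(s,d)$ on the original pool. Start it at the beginning of the first non-empty epoch $m$ with $s\le2^{m+k}$. In this and each later epoch $m$, its *rank* is the number of pairs $(s',d')\in\mathcal G_k$ with $s\le s'\le2^{m+k}$. For fixed $k$ and $m$, the finite ranks are distinct.

In epoch $m$, Learner follows a fresh copy of $\mathrm{AA}(2^m,\delta(2^m))$. Its pool contains the original Experts, with weights $p_i/2$, and the running auxiliary copies of finite rank $r$, with weights $2^{-k-1}/(r(r+1))$. The weights sum to at most one. By (5), on any initial segment of the epoch, Learner's regret is at most
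$$3K2^m\ \text{ to }u,\qquad 2^m\bigl(1+\ln(2^{k+1}r(r+1))\bigr)\ \text{ to an auxiliary copy}. \tag{10}$$

Fix $T$, lying in epoch $m$. Put
$$\Phi=F(T,K),\qquad f=F(T,1),\qquad \rho=\Phi/f\in[1,K],\qquad k=1+\lfloor\log_2\rho\rfloor .$$
By Lemma 1(a), some $(s,d)\in\mathcal G_k$ satisfies $sK+dT\le(1+2^{-k})\Phi$. We then have
$$2^{-k}\Phi\le f,\qquad s\le2f,\qquad dT\le2^{k+1}f. \tag{11}$$
Since $s\le2^{m+k}$, the corresponding auxiliary copy $A$ is running at step $T$. We split $R_T(u)$ into three parts.

*Before $A$ starts.* These epochs $m'$ satisfy $2^{m'}<s2^{-k}$. By (10), they contribute at most $6Ks2^{-k}\le9f$.

*The regret of $A$ to $u$.* By (5), this is at most $sK+dT\le\Phi+f$.

*Learner's regret to $A$.* In any epoch $m'\le m$, a pair counted in the rank of $A$ satisfies $s'\le2^{m+k}\le2^{k+1}f$ and $d'T\le dT\le2^{k+1}f$. Lemma 1(b), applied at $(T,1)$, gives
$$r+1\le3+2^{k+1}(k+2)\le4^{k+1}.$$
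So epoch $m'$ contributes at most $2^{m'}(1+5(k+1)\ln2)$. Since $\sum_{m'\le m}2^{m'}\le4f$, the total is at most $(14k+18)f$.

The three parts sum to at most $\Phi+14(k+2)f\le\Phi+14f\log_2(8\rho)$. □

The next theorem also covers the case where $F(T,K)$ and $F(T,1)$ are comparable.

**Theorem 7.** *For every $\alpha\in(0,1]$ there is a number $M$, bounded by a polynomial in $1/\alpha$, with the following property. For every convex game and every pool, there is a strategy such that, for all $T$ and $u$,*
$$R_T(u)\le(1+\alpha)\,F\bigl(T+M,\ \mathrm{KL}(u\|p)+M\bigr).$$

*Proof.* Let $\beta=2^{-k}$ be the largest power of two not exceeding $\alpha/3$. Choose $B\ge16/\beta$ with
$$\bigl(8+28\log_2(4B)\bigr)/B\le3\beta.$$
Put $J=3+\lceil2^{k+1}\log_2(4B)\rceil$, and choose an integer $h$ with
$$2JB\Bigl(\frac{\ln(2J)}h+\sqrt{\frac{\ln J}h}\Bigr)\le\frac\beta4 . \tag{12}$$
Let $M=h^2$. All these numbers can be taken polynomial in $1/\alpha$. Write $f(t)=F(t+M,M)$.

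We first construct, for an arbitrary pool with weights $p'$, a strategy with the following guarantee:
$$\text{if }K\ge\max\{M,\mathrm{KL}(v\|p')\}\text{ and }\Phi:=F(T+M,K)\le\tfrac B2f(T),\text{ then }R_T(v)\le(1+3\beta)\Phi. \tag{13}$$

*The strategy.* Call $(s,d)\in\mathcal G_k$ *active* at step $t$ if
$$Ms\le Bf(t)\qquad\text{and}\qquad(t+M)d\le Bf(t).$$
The first condition holds on a final segment of steps and the second on an initial segment. So each pair is active on an interval. During that interval, run a copy of $\mathrm{AA}(s,d)$.

Let epoch $m$ now consist of the steps with $2^{m-1}<f(t)\le2^m$. During epoch $m$, also run a *default* copy $\mathrm{AA}(2^m/M,\delta(2^m/M))$, started at the beginning of the epoch. As in the previous proof, $(t+M)\delta(2^m/M)\le2^m$ throughout the epoch.

If $t_1$ is the first step of an epoch, every pair active somewhere in that epoch satisfies
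$$\max\{Ms,(t_1+M)d\}\le2Bf(t_1).$$
By Lemma 1(b), at most $J$ copies, including the default one, run during the epoch. The epoch therefore splits into at most $2J$ intervals, called *phases*, on which the set of running copies is constant. The phases depend only on the game and on $\alpha$.

In each phase of epoch $m$, Learner applies Lemma 2 with $\sigma=B2^m/M$ and $\Delta=B2^m/h$. If the phase ends at step $t_2$, he uses blocks of length $\lfloor(t_2+M)/h\rfloor$, the last one possibly shorter. Since $M\ge h$, at most $h$ blocks are needed, and $d|P|\le\Delta$ for each copy and block. If the phase is infinite, all its copies have $d=0$, and he uses one block.

By (12), the error terms of Lemma 2 sum to at most $\beta2^m/4$ in epoch $m$. Up to step $T$ they sum to at most $\beta f(T)$.

*Proof of (13).* As $K\ge M$, the error terms total at most $\beta\Phi$. By Lemma 1(a), some $(s,d)\in\mathcal G_k$ satisfies
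$$sK+d(T+M)\le(1+\beta)\Phi\le Bf(T).$$
This pair is active at $T$. Let $t_0$ be its first active step.

From $t_0$ to $T$, compare Learner with the charge of this copy. By (5), that charge exceeds the loss of $v$ by at most $(1+\beta)\Phi$.

If $t_0>1$, the first activity condition fails at $t_0-1$, so $f(t_0-1)<Ms/B$. Before $t_0$, compare Learner with the charges of the default copies. In epoch $m$, the default charge exceeds the loss of $v$ by at most $2^mK/M+2^m\le2^{m+1}K/M$. The sum over these epochs is at most
$$8f(t_0-1)K/M\le8sK/B\le16\Phi/B\le\beta\Phi .$$
Adding the three contributions proves (13).

*Removing the restriction on $\Phi$.* Let $Z$ be the strategy of Theorem 6 for the given pool. Apply the construction to the pool consisting of the original Experts, with weights $p_i/2$, and of $Z$, with weight $1/2$. Put $K=\mathrm{KL}(u\|p)+M$ and $\Phi=F(T+M,K)$.

If $\Phi\le Bf(T)/2$, then (13) with $v=u$ gives the theorem.

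Otherwise $F(T,1)\le f(T)<2\Phi/B$. Apply (13) to the point mass on $Z$, with $M$ in place of $K$. It shows that Learner's regret to $Z$ is at most $(1+3\beta)f(T)\le8\Phi/B$. By (9), the regret of $Z$ to $u$ is at most $\Phi+(28\Phi/B)\log_2(4B)$. By the choice of $B$, the sum is at most $(1+3\beta)\Phi$. □

### 4.2 Comparison with the Minimax Regret

We now show that $F$ is asymptotically the value of the game. No relation between $T$ and $N$ is required.

**Theorem 8.** *Let $0<\beta\le1/32$, $T\ge\beta^{-3}$ and $\ln N\ge\beta^{-5}$. In every convex game,*
$$V(T,N)\le F(T,\ln N)\le(1+16\beta)\,V(T,N).$$

*Proof.* Only the second inequality needs proof, and we may assume $V(T,N)<\infty$. Put
$$k=\lfloor\log_2N\rfloor,\qquad n=\lfloor\beta^3T\rfloor,\qquad b=\lfloor\beta^2k\rfloor,\qquad c=\lceil\log_2(b+1)\rceil .$$
Then $k\ge\beta^{-5}$, $n\ge\beta^3T/2$ and $b\ge\beta^2k/2$. Also $c\le1+\log_2k\le\beta^4k$, so $b+c\le2\beta^2k$.

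*A point where $V$ has small increments.* Define
$$\psi(x,y)=-\beta\ln\bigl(e^{-x/\beta}+e^{-y/\beta}\bigr)-2\beta^2 .$$
We have $\psi(x,y)\le\min\{x,y\}-2\beta^2$ and $\psi(1,1)\ge1-\beta$. Fix $W>V(T,N)/(1-\beta)$. Let $(t,j)$ minimize
$$V(t,2^j)-W\psi(t/T,j/k)$$
over the integers $0\le t\le T$, $0\le j\le k$.

The value at $(T,k)$ is negative, and $V\ge0$. Hence $\psi(t/T,j/k)>0$, which implies $t>n$ and $j>b+c$. Put
$$\theta=\frac{e^{-t/(\beta T)}}{e^{-t/(\beta T)}+e^{-j/(\beta k)}},\qquad W'=(1+2\beta)W.$$
For each integer $0\le\ell\le b+c$, minimality gives
$$V(t,2^j)-V(t-n,2^{j-\ell})\le W\beta\ln\bigl(\theta e^{n/(\beta T)}+(1-\theta)e^{\ell/(\beta k)}\bigr)\le W'\Bigl(\theta\frac nT+(1-\theta)\frac\ell k\Bigr).$$
The last step uses $\ln z\le z-1$, and $e^z-1\le(1+2\beta)z$ for $0\le z\le2\beta$.

Set
$$D=W'(\theta+\beta)\frac nT,\qquad a=W'\frac{1-\theta}k,\qquad S=ak+\frac TnD=(1+\beta)W' .$$
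Apply Lemma 4 with $2^j$ Experts, $r=V(t,2^j)+\beta W'n/T$ and $N_i=2^{j-\ell_i}$. For any integers $0\le\ell_i\le b+c$ with $\sum_i2^{-\ell_i}\le1$, Learner can guarantee
$$R_n^i\le D+a\ell_i\qquad\text{for all }i. \tag{14}$$

*Arbitrarily many Experts.* Take any finite list of Experts. Encode $i$ by its binary expansion without the leading 1, a string of length $\nu=\lfloor\log_2i\rfloor$. Cut this string into $\lfloor\nu/b\rfloor$ pieces of length $b$ and one shorter, possibly empty, last piece. These sequences of pieces are the paths to the leaves of a finite tree.

To an edge labelled by the piece $y$, assign $\ell=|y|+c$. At each inner node, $\sum2^{-\ell}\le(b+1)2^{-c}\le1$. So each inner node can run the strategy (14), with its children as Experts. Summing along a path, the root has regret to Expert $i$ at most
$$(D+ac)(1+\nu/b)+a\nu\le D_1+a_1\log_2i,$$
where $D_1=D+ac$ and $a_1=a+D_1/b>0$.

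*The resulting pair.* Lemma 5 gives
$$F(T,k\ln2)\le a_1k+\frac Tn(D_1+a_1)=S+\frac{kD_1}b+\frac Tn(ac+a_1).$$
We have $D\le\beta^3S$ and $ac\le\beta^4S$, so $kD_1/b\le4\beta S$. Hence $a_1\le2S/k\le\beta^4S$, and the last term is also at most $4\beta S$. Thus $F(T,k\ln2)\le(1+8\beta)S$.

Finally, $\ln N\le(1+\beta)k\ln2$. Letting $W$ decrease to $V(T,N)/(1-\beta)$, we obtain
$$F(T,\ln N)\le\frac{(1+\beta)^2(1+2\beta)(1+8\beta)}{1-\beta}\,V(T,N)\le(1+16\beta)V(T,N).\qquad□$$

**Theorem 9.** *For every $\alpha\in(0,1]$ there is a number $M$, bounded by a polynomial in $1/\alpha$, with the following property. For every convex game and every pool, there is a strategy such that*
$$R_T^\epsilon\le(1+\alpha)\,V\bigl(T,\lceil1/\epsilon\rceil\bigr)$$
*simultaneously for all $T$ and $\epsilon$ with $T\ge M$ and $\ln(1/\epsilon)\ge M$.*

*Proof.* Let $\beta=\alpha/32$. Take the strategy and the number $M_0$ that Theorem 7 provides for accuracy $\beta$, and put $M=\max\{M_0/\beta,\beta^{-5}\}$. By (3), the homogeneity of $F$, and Theorem 8,
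$$R_T^\epsilon\le(1+\beta)^2F\bigl(T,\ln(1/\epsilon)\bigr)\le(1+\beta)^2(1+16\beta)\,V\bigl(T,\lceil1/\epsilon\rceil\bigr).$$
The factor is at most $1+\alpha$. □

The constant 1 cannot be reduced: for $N$ equally weighted Experts, $R_T^{1/N}$ is the regret to the best Expert.

**Remark 1.** Below the threshold one can still stay within a universal factor. The strategy of Theorem 6 satisfies $R_T^\epsilon\le301\,V(T,N)$, with $N=\lceil1/\epsilon\rceil$, for all $T$ and $\epsilon$.

To see this, let $r>V(T,N)$ and $k=\lfloor\log_2N\rfloor$. Encode $i$ by Elias's prefix code of length $2\lfloor\log_2i\rfloor+1$, pad it with zeros, and cut it into pieces of $k$ bits. In the resulting tree each node has at most $N$ children, and leaf $i$ has depth at most $1+(2/k)\log_2i$. Run a strategy with regret at most $r$ at each inner node. Lemma 5, with $n=T$, $D=r$ and $a=2r/k$, gives $F(T,2k\ln2)\le7r$. Since $\max\{1,\ln N\}\le2k\ln2$, the claim follows from Theorem 6.

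### 4.3 Bounded Games and Small Losses

In a bounded game the accuracy $\alpha$ need not be chosen in advance. Moreover, the horizon can be replaced by the loss of the good Experts.

**Theorem 10.** *There is an absolute constant $C$ with the following property. Consider a convex game with losses in $[0,1]$ and any pool. In each of the two cases*

*(a) $\Phi\ge\max\{1,F(T,K)\}$,*

*(b) $\Phi\ge\max\{1,F^*(1+L_T^u,K)\}$,*

*there is one strategy that guarantees*
$$R_T(u)\le\Bigl(1+C\,\frac{\ln(2\mu)}{\sqrt\mu}\Bigr)\Phi,\qquad\mu=\min\{K,\Phi\}, \tag{15}$$
*for all $T$, all $u$, all $K\ge\max\{1,\mathrm{KL}(u\|p)\}$ and all such $\Phi$. The strategy in case (a) satisfies*
$$R_T^\epsilon\le(1+o(1))\,V\bigl(T,\lceil1/\epsilon\rceil\bigr)\qquad\text{as }\min\{T,1/\epsilon\}\to\infty .$$

*Proof.* (a) Use the strategy of Theorem 6. By Lemma 3, $F(T,1)\le\min\{\Phi,31\Phi/\sqrt\mu\}$, so (9) gives (15). Since $F(T,K)\ge\min\{T,K\}F(1,1)$ tends to infinity, the last claim follows from (3) and Theorem 8.

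(b) Use the construction of Theorem 6 with $\mathcal A^*$ in place of $\mathcal A$. Put $\tau_t=1+L_{t-1}$. This quantity is non-decreasing, is known before step $t$, and is at least $L_t$. Assign step $t$ to epoch $m$ if $2^{m-1}<F^*(\tau_t,1)\le2^m$. Then $\tau_t\delta^*(2^m)\le2^m$ throughout the epoch.

The bounds (10) remain valid. Indeed, if Learner's regret to a comparator is positive on a segment ending at $t$, then the comparator's loss there is at most $\tau_t$, and we can apply (6).

Write $R=R_T(u)$, $x=1+L_T^u$ and $\tau=\tau_T$. We may assume $R>\Phi\ge1$. Then $x\le\tau\le x+R$. Put
$$\Phi_0=F^*(x,K),\qquad f=F^*(\tau,1),\qquad\rho=\frac{\tau\Phi_0}{xf}\ge1,\qquad k=1+\lfloor\log_2\rho\rfloor.$$
Choose $(s,d)\in\mathcal G_k^*$ with $sK+dx\le(1+2^{-k})\Phi_0$. The three inequalities (11) hold with $\Phi_0$ in place of $\Phi$ and $\tau$ in place of $T$. By (6), the regret of the corresponding auxiliary copy to $u$ is at most $sK+dx$. The other two parts of the regret are estimated exactly as before, with Lemma 1(b) applied at $(\tau,1)$. Therefore
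$$R\le\Phi+14f\log_2\frac{8\tau\Phi}{xf}. \tag{16}$$

Suppose first that $R\le x$. Then $\tau\le2x$ and $\Phi\le x$. Lemma 3 gives
$$f\le2F^*(x,1)\le\min\{2\Phi,\,62\Phi/\sqrt\mu\}.$$
The last term of (16) is at most $14f\log_2(16\Phi/f)$, which increases in $f$ for $f\le2\Phi$. This gives (15).

Suppose now that $R>x$. Then $\tau\le2R$ and $\tau\Phi/x\le2R^2$, and (7) gives $f\le3\sqrt R$. So (16) implies $R\le\Phi+O(\sqrt R\ln(2R))$. It follows that $R=O(\Phi)$, and then that $R\le\Phi+O(\sqrt\Phi\ln(2\Phi))$. Since $1\le\mu\le\Phi$, this again gives (15). □

### 4.4 Discussion of the Bounds

For DTOL, Hoeffding's inequality shows that $(s,1/(8s))$ is admissible, so $F(T,K)\le\sqrt{TK/2}$. With $K=\max\{1,\ln(1/\epsilon)\}$, Theorem 6 gives
$$R_T^\epsilon\le\sqrt{TK/2}+5\sqrt T\log_2(64K).$$
The constant in (1) had been improved in [9] and [19]. Here the leading term matches the lower bound of Negrea et al. [15]. For regret to the best of a known number $N$ of actions, Cai et al. recently obtained the anytime bound $(1+o(1))\sqrt{(T/2)\ln N}$; see the account in [1]. Theorems 9 and 10 extend that conclusion to all small quantiles at once, and to the minimax regret of each individual game.

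The question left open in [4] and [5] asks for a small-loss bound when the effective number of Experts is unknown. AdaNormalHedge [14] and Squint [11] give such bounds with additional iterated logarithms, and [7] gives a related second-order bound. Theorem 10(b) and (7) give, in every convex game with losses in $[0,1]$,
$$R_T^\epsilon\le\Bigl(1+C\frac{\ln(2K)}{\sqrt K}\Bigr)\Bigl(\sqrt{2(1+L_T^\epsilon)K}+K\Bigr).$$
For a particular game, $F^*$ may be much smaller than (7).

Sharp asymptotics of $V(T,N)$ are classical for the absolute loss [2] and for regular mixable losses with binary outcomes [10]. The closest predecessor of Theorem 8 is Vovk's theorem [17] that the Aggregating Algorithm is optimal among bounds of the form $L_T\le cL_T^i+a\ln N$. That theorem keeps $c$ and $a$ fixed, whereas sublinear regret in a non-mixable game requires them to vary with $T$ and $N$. Weissman and Merhav [18] related exponentially large pools to rate-distortion theory. For constant Experts, [16] attains the minimax regret of every proper loss up to a factor of order $|\Omega|\log T$, with an algorithm that does not know the loss.

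Our strategies do depend on the game, and we make no claim about their computational efficiency. The lower-order terms have not been optimized. We have also not proved an analogue of Theorem 8 for $F^*$: the benchmark in Theorem 10(b) is the Aggregating Algorithm tuned in hindsight.

### 4.5 Three Toy Examples

**Between the absolute and the square loss.** Let $1<q\le2$, $\Omega=\{-1,1\}$, $\Gamma=[-1,1]$ and
$$\lambda(\gamma,\omega)=1-q\gamma\omega+(q-1)|\gamma|^{q/(q-1)} .$$
For $q=2$ this is $(\gamma-\omega)^2$. As $q\to1$ it tends to $|\gamma-\omega|$.

If the outcome has mean $x$, the least expected loss is $1-|x|^q$. By separation, $g\in\Sigma$ exactly when $\mathrm E_xg\ge1-|x|^q$ for every $x\in[-1,1]$. Let
$$\kappa(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},\qquad\varphi(x)=s\kappa(x)-|x|^q.$$
Here $\kappa(x)$ is the divergence of the outcome distribution from the uniform one.

By (4), $\inf_w\mathrm E_x\operatorname{mix}_s(w,\lambda(\cdot,\omega))$ is an infimum over finitely valued random decisions correlated with $\omega$. The quantity minimized is the expected loss plus $s$ times the mutual information. If $\xi$ is the conditional mean of $\omega$ given the decision, this information equals $\mathrm E\kappa(\xi)-\kappa(x)$. Optimizing the decision for each value of $\xi$ gives
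$$\delta(s)=\sup_\xi\{\varphi(\mathrm E\xi)-\mathrm E\varphi(\xi)\}.$$

The function $\varphi$ is a convex function of $|x|^q$. Let $x_*\in[0,1]$ minimize it. Then $\varphi(\max\{|x|,x_*\})$ is a convex minorant of $\varphi$ within distance $-\varphi(x_*)$ of it. So $\delta(s)\le-\varphi(x_*)$, and a symmetric $\xi=\pm x_*$ attains this value. Lagrange duality in the variable $x^q$ now yields
$$F(T,K)=T\max\{x^q\mid 0\le x\le1,\ \kappa(x)\le K/T\}.$$
Hence, as $N\to\infty$ and $T/\ln N\to\infty$,
$$V(T,N)\sim T^{1-q/2}(2\ln N)^{q/2}.$$
By Theorem 10, after rescaling the loss, one strategy attains this value asymptotically with $1/\epsilon$ in place of $N$.

**Convexity cannot be dropped.** Let the decisions be strictly positive probability distributions on $\mathbb N$, and let the outcomes be non-empty finite subsets of $\mathbb N$. Put $\lambda(\gamma,\omega)=-\ln\max_{j\in\omega}\gamma(j)$. Averaging the Experts' decisions shows that $V(T,N)\le T\ln N$.

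Now take $2m$ equally weighted Experts. At the first step, Expert $i$ gives mass $1/2$ to the point $i$. Reality chooses the $m$ points of $\{1,\dots,2m\}$ to which Learner gave the least mass. Learner loses at least $\ln m$, while half of the Experts lose at most $\ln2$. Afterwards all Experts can play almost optimally. So for any fixed $T$ and $\epsilon\le1/2$, the quantile regret has no bound independent of the pool.

**The dependence on $\alpha$ cannot be removed uniformly.** In Theorem 9 the strategy depends on $\alpha$, and in Theorem 10 the $o(1)$ depends on the game. One cannot avoid both dependences.

**Theorem 11.** *There is no function $\alpha(M)\to0$ such that every convex game with losses in $[0,1]$ and every pool admit a strategy with $R_T^\epsilon\le(1+\alpha(M))V(T,\lceil1/\epsilon\rceil)$ for all $M$ and all $T,1/\epsilon\ge M$.*

*Proof.* Suppose there is such a function. Fix an integer $M\ge2$ with $\alpha(M)\le1$. Then fix $r$ so large that $r>2v$, where $v=\sqrt{2r\ln(M+1)}+\ln(M+1)$.

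For large $T$, put $c=r/T$ and consider the game
$$\Gamma=[0,1],\qquad\Omega=\{0,1\},\qquad\lambda(\gamma,0)=c\gamma,\qquad\lambda(\gamma,1)=1-\gamma.$$
The constant decision 1 loses at most $r$ in $T$ steps, so $V(T,N)\le r$ for all $N$. Adding this decision as an Expert and using (6) and (7) gives $V(T,M)\le v$.

Let the pool contain the constant decision 0, with weight $1/2$, and every binary sequence of length $T$, with weight $2^{-T-1}$. Some Expert always has zero loss, so the assumed strategy guarantees $L_T\le(1+\alpha(T))r$.

Let $\gamma_t$ be its decisions on the all-zero outcome sequence, and put $y_t=c\sum_{j\le t}(1-\gamma_j)$. Reality may play $t-1$ zeros, then a one, and then force a loss of at least $c/(1+c)\ge c-c^2$ at each remaining step. The guarantee therefore requires
$$1-\gamma_t\le y_{t-1}+\zeta,\qquad\zeta=r\alpha(T)+c+rc.$$
Thus $y_t+\zeta\le(1+c)(y_{t-1}+\zeta)$, and $y_T\le\zeta e^r\to0$ as $T\to\infty$.

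On the all-zero sequence we get $R_T^{1/M}=r-y_T\to r$. This contradicts $R_T^{1/M}\le2v<r$. □
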